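# Equivalence of Deterministic Finite-Control Actors with Selective Receive Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An Erlang process takes from its mailbox the oldest message that matches its current patterns. We study single processes of this kind that are deterministic and have finite control and a finite message set, but keep their unbounded, ordered mailbox and face an arbitrary environment. We prove that equivalence of such *actors* is decidable, in coNEXPTIME in general and in polynomial time for each fixed message set. From the same method we obtain algorithms that decide whether a mailbox abstraction given by finitely many word equations is exact for an actor, and whether an actor is free of message races. We also decide whether some congruence of finite index is an exact abstraction for an actor, and whether an actor is equivalent to one that reads its mailbox in order. As a corollary, equivalence and regularity are decidable for deterministic finite automata with translucent letters. The main proof evaluates actors on products of commutators instead of single mailboxes. This reduces the problem to the theorem of Harju and Karhumäki on multitape automata.

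## 1. Introduction

This paper is about the order of messages in an Erlang mailbox, and about when a verifier may forget it. D'Osualdo, Kochems and Ong [7] verify Erlang programs by translating them into *Actor Communicating Systems*, whose processes have finite control and exchange messages from a finite set. Under Erlang's retrieval discipline, which they call First-In-First-Firable-Out (FIFFO), even this model is Turing powerful. They therefore replace mailboxes by counters. The loss of order causes false alarms, as their program `stutter` shows, and they leave the refinement of abstractions to future work.

Three questions arise about any process in such a system. Can it be replaced by a given simpler process? Does a given mailbox abstraction change what it can do? Is there a finite abstraction that does not? We show that all three are decidable, under the true FIFFO semantics, for one deterministic process at a time. Throughout, an *actor* is a deterministic process with finite control, a finite message set and an unbounded mailbox, to which the environment may send anything. A *mailbox abstraction* is a congruence on sequences of messages.

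**Challenges.** Equivalent actors may consume the same messages in different orders, so their mailboxes can drift arbitrarily far apart. The usual product construction does not help: it is undecidable whether an actor raises an error on some mailbox from a given regular set (Section 7).

If any two receives match equal or disjoint sets of messages, the mailbox splits into independent queues. The actor is then a deterministic multitape automaton. Equivalence for that model, introduced by Rabin and Scott [17], was open for three decades until Harju and Karhumäki [10] proved it decidable. Erlang patterns may overlap, however. An actor can then observe how the queues are interleaved while consuming them at different speeds, and the mailbox no longer splits into tapes.

**Equivalence.** We prove that two inequivalent actors with $n$ states in total and $d$ messages differ on a mailbox of length less than $(n+1)c_d$, where

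$$c_d=(4d)^{12d^2}.$$

Hence equivalence is decidable (Theorem 2). The idea is to evaluate an actor on linear combinations of mailboxes, such as $u(ab-ba)v$. A computation that never compares the two exchanged messages cancels out. We find a family of such combinations that spans all mailboxes and on which the surviving computations can be followed by a weighted multitape automaton.

**Exact Abstractions.** An abstraction is *exact* for an actor if it adds no traces. We decide exactness for every abstraction given by finitely many equations (Theorem 3). This covers the counter abstraction, all abstractions of finite index, and race freedom. We also decide whether an exact abstraction of finite index exists, and whether selective receive can be eliminated from an actor (Theorem 4).

Selective receive has also been studied in automata theory, under the name *translucent letters* [16]. Our results decide equivalence and regularity for the deterministic automata of that model (Corollary 1). To our knowledge only special cases were known [8].

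**Outline.** Section 2 defines actors, and Section 3 turns them into weighted automata. Section 4 constructs the spanning family, which Section 5 uses to decide equivalence. Section 6 treats abstractions, and Section 7 discusses limitations. Two longer proofs are in the appendices.

**Notation.** The set $M$ of messages, also called letters, has $d\ge1$ elements and a fixed linear order. We write $\varepsilon$ for the empty word, $|w|_a$ for the number of occurrences of $a$ in $w$, and $O^\infty$ for the set of finite and infinite words over $O$. The ring of formal integer combinations of words is $\mathbb Z\langle M\rangle$. Functions $M^*\to\mathbb Q$ are extended to it linearly.

## 2. Actors with Selective Receive

We use the deterministic processes of the model of [7]. Sends, spawns and errors are collected in a finite set $O$ of *actions*, disjoint from $M$. The silent action $\tau$ counts as the empty word.

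**Definition 1 (Actor).** An *actor* $A$ has a finite set of states and an initial state $q_0$. Each state $q$ is of one of two kinds:

- an *action state* has exactly one rule $q\xrightarrow{o}q'$, with $o\in O\cup\{\tau\}$;
- a *receive state* has a possibly empty set $S_q\subseteq M$ and exactly one rule $q\xrightarrow{?a}\delta(q,a)$ for each $a\in S_q$.

We assume that every state is reachable from $q_0$ along the rules. The actor is *FIFO* if $S_q=M$ for every receive state.

**Semantics.** A configuration is a pair $(q,w)$ with $w\in M^*$. An action state steps from $(q,w)$ to $(q',w)$ and emits $o$. A receive state steps silently from $(q,uav)$ to $(\delta(q,a),uv)$ if $a\in S_q$ and $u$ contains no letter of $S_q$. At most one step applies. If none does, the configuration is *blocked*.

Let $[\![q]\!](w)\in O^\infty$ be the word emitted by the maximal run from $(q,w)$. The *behaviour* of $A$ is the function $[\![A]\!]=[\![q_0]\!]$, and actors are *equivalent* if they have the same behaviour.

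Appending messages does not change a step that is already enabled. So if $(q,v)$ reaches $(q',v')$ while emitting $o\in O^*$, then

$$[\![q]\!](vz)=o\cdot[\![q']\!](v'z)\qquad\text{for all }z\in M^*.\tag{1}$$

Given a state $q$, take a path of rules from $q_0$ to $q$ that receives $u$ and emits $o$. On the mailbox $u$ the actor follows this path, always taking the first message. Hence

$$[\![A]\!](uz)=o\cdot[\![q]\!](z)\qquad\text{for all }z\in M^*.\tag{2}$$

In a running system, messages arrive over time. The *open semantics* of $A$ starts at $(q_0,\varepsilon)$ and has additional visible *arrival* steps from $(q,w)$ to $(q,wa)$, labelled $a$. A *trace* is the finite sequence of arrivals and actions along a run.

**Lemma 1.** *For actors $A$ and $B$ the following are equivalent: (i) $[\![A]\!]=[\![B]\!]$; (ii) their open semantics are weakly bisimilar; (iii) they have the same traces.*

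*Proof.* Assume (i), and relate $(q,v)$ to $(r,v')$ when $[\![q]\!](vz)=[\![r]\!](v'z)$ for all $z$. An arrival is matched by the same arrival. By (1), a silent step is matched by no step. If one side emits $o\in O$, the other emits $o$ after finitely many silent steps, and by (1) the resulting configurations are related. This gives (ii), which implies (iii).

For $w\in M^*$ and $o\in O^*$, the sequence $wo$ is a trace of $A$ exactly when $o$ is a prefix of $[\![A]\!](w)$. So (iii) implies (i). ∎

Other processes interact with an actor only through arrivals and actions. Equivalent actors can therefore be exchanged in any system without changing its traces.

**Example 1 (Two Collectors).** Consider the following Erlang functions.

```erlang
two_pass(X)   -> receive a -> two_pass(not X);
                         s -> rest_b(X, false) end.
one_pass(X,Y) -> receive a -> one_pass(not X, Y);
                         b -> one_pass(X, not Y);
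                         s -> rest_b(X, Y);
                         t -> rest_a(X, Y) end.
rest_a(X,Y)   -> receive a -> rest_a(not X, Y); s -> out ! {X,Y} end.
rest_b(X,Y)   -> receive b -> rest_b(X, not Y); t -> out ! {X,Y} end.
```

Both `two_pass(false)` and `one_pass(false,false)` report the parity of the number of $a$'s before the first $s$, and of $b$'s before the first $t$. They are equivalent, although on the input $b^k$ one retains $k$ messages and the other none.

## 3. Front Automata

The first occurrence of a letter in a word is its *head*. The *front* of $w$, written $\operatorname{fr}(w)$, lists the letters of $w$ in the order of their heads. For example, $\operatorname{fr}(bbabca)=bac$. There are finitely many fronts. We write $w-a$ for $w$ with the head of $a$ removed.

A *front machine* is a deterministic machine with finite control and a mailbox. Depending on its state and the current front, it either halts or makes a step. A step emits an element of $O\cup\{\tau\}$, optionally removes one head, and changes the state. Its behaviour is defined as for actors. Every actor is a front machine, since a receive state $q$ removes the head of the first letter of the front that belongs to $S_q$.

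**Definition 2 (Front Automaton).** A *front automaton* of dimension $n$ consists of a row vector $\lambda\in\mathbb Q^n$, a column vector $\gamma\in\mathbb Q^n$, and a matrix $\mu(\theta,a)\in\mathbb Q^{n\times n}$ for each front $\theta$ and letter $a$ of $\theta$. It computes $F(w)=\lambda\,\Phi(w)$, where $\Phi(\varepsilon)=\gamma$ and

$$\Phi(w)=\sum_{a\text{ in }\operatorname{fr}(w)}\mu(\operatorname{fr}(w),a)\,\Phi(w-a)\qquad(w\ne\varepsilon).$$

A *schedule* of $w$ is a word $\alpha=\alpha_1\cdots\alpha_\ell$ with the same number of each letter as $w$. Let $\theta_t$ be the front of $w-\alpha_1-\dots-\alpha_t$. Unfolding the definition gives

$$F(w)=\sum_\alpha \operatorname{wt}(w,\alpha),\qquad \operatorname{wt}(w,\alpha)=\lambda\,\mu(\theta_0,\alpha_1)\cdots\mu(\theta_{\ell-1},\alpha_\ell)\,\gamma.\tag{3}$$

**Lemma 2.** *For front machines $A$ and $B$ with $n$ states in total, there is a front automaton of dimension $n+1$ whose function vanishes at $w$ exactly when $[\![A]\!](w)=[\![B]\!](w)$. For fixed $d$ it can be computed in polynomial time.*

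*Proof.* Let $O=\{1,\dots,k\}$ and $\beta=k+2$, and put $\operatorname{val}(o_1o_2\cdots)=\sum_i o_i\beta^{-i}$. This map is injective on $O^\infty$, because the digit $0$ appears only after the end of a word and the digit $\beta-1$ never appears.

The vector $\Phi(w)$ has a component $\Phi_q(w)=\operatorname{val}([\![q]\!](w))$ for each state, and one component $\Phi_*(w)=1$. Fix $q$ and $\theta=\operatorname{fr}(w)$, and follow the machine until it removes a head. The front does not change before then, so what happens depends only on $q$ and $\theta$. There are two cases.

- The machine emits $o\in O^*$, removes the head of $a$ and enters $q'$. Then $\Phi_q(w)=\operatorname{val}(o)\,\Phi_*(w-a)+\beta^{-|o|}\,\Phi_{q'}(w-a)$.
- The machine halts or loops without a removal. It emits a finite or ultimately periodic word $o$, so $\operatorname{val}(o)$ is rational. If $w=\varepsilon$, this determines $\gamma_q$. Otherwise $\Phi_q(w)=\operatorname{val}(o)\,\Phi_*(w-a)$, where $a$ is the first letter of $\theta$.

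Finally $\gamma_*=1$, and $\Phi_*(w)=\Phi_*(w-a)$ for the first letter $a$ of $\theta$. These equations define $\mu$, with entries of polynomial size. Let $\lambda$ take the difference of the components of the two initial states. ∎

The main technical result is the following. We prove it in Section 5.

**Theorem 1 (Short Witnesses).** *If a front automaton of dimension $n$ over $d$ letters vanishes on all words of length less than $nc_d$, then it vanishes on all words. For fixed $d$, whether it does so is decidable in polynomial time.*

## 4. Heaps of Commutators

**Brackets.** Every letter $a$ is a *bracket*, with letter set $\{a\}$. If $g$ and $g'$ are brackets with disjoint letter sets, then $[g,g']$ is a bracket whose letter set is their union. The set $\Gamma$ of brackets is finite. Each bracket denotes an element of $\mathbb Z\langle M\rangle$:

$$\langle a\rangle=a,\qquad\langle[g,g']\rangle=\langle g\rangle\langle g'\rangle-\langle g'\rangle\langle g\rangle .$$

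Thus $\langle g\rangle=\sum_\sigma e(g,\sigma)\,\sigma$ for integers $e(g,\sigma)$, where $\sigma$ ranges over the orderings of the letter set of $g$.

**Definition 3 (Heap).** A *diagram* consists of:

- numbers $n_a\ge0$ for $a\in M$, which determine the *occurrences* $(a,i)$ with $1\le i\le n_a$;
- a partition of the occurrences into *blocks*, none containing a letter twice;
- for each block $x$, a label $g_x\in\Gamma$ with the same letter set as $x$.

Its *size* is $\sum_a n_a$. We add an unlabelled dummy block $\bot=\{(a,0)\mid a\in M\}$. Each occurrence $(a,i)$ with $i\ge1$ gives an *edge* from the block of $(a,i-1)$ to the block of $(a,i)$. We say that this edge *ends at* $(a,i)$. A *heap* is a diagram whose edges form no cycle.

**Clocks.** We need a linear order on the blocks that can be certified locally. A *clock* for a diagram is a family of maps $\kappa_a$, for $a\in M$, from blocks to $\mathbb Q$ such that:

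- (C1) for every edge $x\to y$ and every $a$, we have $\kappa_a(x)\le\kappa_a(y)$, strictly if $a$ is a letter of $y$;
- (C2) if $a$ is not a letter of $y$, then $\kappa_a(x)=\kappa_a(y)$ for some edge $x\to y$.

**Lemma 3.** *A diagram is a heap if and only if it has a clock. In a heap, whether $\kappa_a(x)\le\kappa_a(y)$ does not depend on the clock. Comparing the vectors $(\kappa_a(x))_{a\in M}$ lexicographically gives a linear order on the blocks that extends $\to$.*

*Proof.* Given a clock, $\sum_a\kappa_a$ strictly increases along edges, so there is no cycle.

In a heap, let $x_{a,i}$ be the block of $(a,i)$, and let $m_a(y)$ be the largest $i$ with $x_{a,i}\to^*y$. It exists because $\bot$ reaches every block. If $(a,i)\in y$, acyclicity gives $m_a(y)=i$ and $m_a(x)<i$ for every edge $x\to y$. If $a$ is not a letter of $y$, then $m_a(y)$ is the maximum of $m_a(x)$ over the edges $x\to y$. So $m$ is a clock.

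Let $\kappa$ be any clock. The map $i\mapsto\kappa_a(x_{a,i})$ is strictly increasing. If $a$ is not a letter of $y$, then $\kappa_a(y)$ is the maximum of $\kappa_a(x)$ over the edges $x\to y$. Induction along $\to$ gives $\kappa_a(y)=\kappa_a(x_{a,m_a(y)})$. Hence $\kappa_a$ and $m_a$ compare blocks in the same way.

Suppose that $m_a(x)=m_a(y)$ for all $a$. Taking $(a,i)\in x$ shows that $x\to^*y$. By symmetry $y\to^*x$, so $x=y$. The lexicographic comparison is therefore a linear order, and it extends $\to$ by (C1). ∎

We call this the *standard order*. An *arrangement* $\sigma$ of a heap $D$ chooses an ordering $\sigma_x$ of the letters of each block $x\neq\bot$. Let $w(D,\sigma)$ be the concatenation of the $\sigma_x$ in standard order. Its $i$-th $a$ comes from the block of $(a,i)$, so we identify its positions with the occurrences. Let $\langle D\rangle$ be the product of the $\langle g_x\rangle$ in standard order. Then

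$$\langle D\rangle=\sum_\sigma e(D,\sigma)\,w(D,\sigma),\qquad e(D,\sigma)=\prod_{x\ne\bot}e(g_x,\sigma_x).\tag{4}$$

**Example 2.** Let $M=\{a,b\}$ with $a<b$. In the heap with blocks $\{(a,1)\}$ and $\{(b,1)\}$, the clock $m$ takes the values $(1,0)$ and $(0,1)$, so this heap denotes $ba$. The heap with a single block labelled $[a,b]$ denotes $ab-ba$. The word $ab$ is the sum of the two.

**Lemma 4 (Spanning).** *Every word is an integer combination of elements $\langle D\rangle$.*

*Proof.* We prove this for all products $\langle g_1\rangle\cdots\langle g_k\rangle$, by induction on $k$. Words are such products, and the case $k=0$ is the empty heap.

Number the occurrences of each letter from left to right. The factors then become the blocks of a heap $D$. The given order and the standard order both extend $\to$, so one is obtained from the other by exchanging adjacent incomparable blocks. Incomparable blocks have disjoint letter sets. Since $\langle g\rangle\langle g'\rangle-\langle g'\rangle\langle g\rangle=\langle[g,g']\rangle$, each exchange changes the product by a product of $k-1$ brackets. ∎

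**Tapes.** The *tapes* of $D$ form a tuple $\pi(D)\in(\Gamma^*)^M$. The $i$-th symbol on tape $a$ is the label of the block of $(a,i)$.

The map $\pi$ is injective on heaps. Indeed, blocks with the same label $g$ have the same letters, and by acyclicity they appear in the same order on each of the corresponding tapes. So the $k$-th such block consists of the $k$-th position labelled $g$ on each of those tapes.

**Tight Schedules.** A schedule of $D$ is a word $\alpha$ with $|\alpha|_a=n_a$ for all $a$. Fix a *time* $t$ with $0\le t\le|\alpha|$, and let $i=|\alpha_1\cdots\alpha_t|_a$. At time $t$, the occurrences $(a,j)$ with $0\le j\le i$ are *consumed*, and $(a,i)$ is the *last* occurrence of $a$. The occurrence $(a,i+1)$, if it exists, is the *head* of $a$. The front $\theta_t$ in (3) lists these heads in their order in $w(D,\sigma)$.

A block is *open* at time $t$ if it has both consumed and unconsumed occurrences. The schedule is *tight* if, at every time, every open block contains a head. Tightness does not depend on the arrangement.

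**Lemma 5 (Cancellation).** *For every front automaton, heap $D$ and schedule $\alpha$ of $D$ that is not tight,*

$$\sum_\sigma e(D,\sigma)\operatorname{wt}(w(D,\sigma),\alpha)=0 .$$

*Proof.* Let $x$ be open at time $t$ and contain no head at that time. Split its letters into the non-empty sets $P$ and $R$, according to whether their occurrences in $x$ are consumed at time $t$ or not. The former occurrences are heads only before time $t$, and the latter only after it.

Fix $\sigma_y$ for all $y\ne x$. The order between occurrences in different blocks does not depend on $\sigma_x$. So all the fronts, and hence the weight, depend on $\sigma_x$ only through its restrictions to $P$ and to $R$.

Taking these two restrictions defines a ring homomorphism $\psi$ from $\mathbb Z\langle P\cup R\rangle$ to the monoid ring $\mathbb Z[P^*\times R^*]$. It suffices to show that $\psi\langle g\rangle=0$ for every bracket $g$ over $P\cup R$ that meets both sets. Write $g=[g',g'']$. If $g'$ or $g''$ meets both sets, use induction. Otherwise one lies over $P$ and the other over $R$, so their images commute. ∎

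**Executions.** An *execution* is a triple $(D,\sigma,\alpha)$ consisting of a heap, an arrangement and a tight schedule. Its *code* is the word whose $t$-th symbol is

$$(\theta_{t-1},\ \alpha_t,\ g_x,\ \sigma_x),$$

where $x$ is the block of the occurrence consumed at step $t$. These symbols come from a finite alphabet $\Delta$. The code determines $\alpha$ and $\pi(D)$, hence $D$, and then $\sigma$. So distinct executions have distinct codes. Let $\Lambda\subseteq\Delta^*$ be the set of codes. It depends only on $M$.

**Lemma 6 (Finite Rank).** *There are a row vector $\lambda'$, a column vector $\gamma'$ and square matrices $\nu(\xi)$ for $\xi\in\Delta$, all rational and of dimension at most $c_d$, such that $\lambda'\nu(\xi_1)\cdots\nu(\xi_\ell)\gamma'$ is $1$ if $\xi_1\cdots\xi_\ell\in\Lambda$ and $0$ otherwise.*

The proof is in Appendix A.

## 5. Deciding Equivalence

A *weighted multitape automaton* of dimension $N$, with tapes indexed by $M$ and tape alphabet $\Gamma$, consists of rational vectors $\bar\lambda,\bar\gamma$ and matrices $\rho(a,g)\in\mathbb Q^{N\times N}$. It computes

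$$G(\pi)=\sum\bar\lambda\,\rho(a_1,g_1)\cdots\rho(a_\ell,g_\ell)\,\bar\gamma .$$

The sum ranges over all sequences in which, for each $a$, the symbols $g_t$ with $a_t=a$ spell tape $a$ of $\pi$.

**Lemma 7 (Harju and Karhumäki [10]; see also [22]).** *If $G$ vanishes on all tuples of total length less than $N$, then $G=0$.*

*Proof.* We recall the argument, to show that it allows rational weights. The monoid $(\Gamma^*)^M$ embeds in a product of free groups, which is an ordered group. By the Mal'cev–Neumann theorem, its monoid algebra over $\mathbb Q$ embeds in a division ring $K$.

Let $X_{a,g}$ be the tuple with $g$ on tape $a$ and the other tapes empty, and put $T=\sum_{a,g}\rho(a,g)X_{a,g}$. Then $\bar\lambda T^\ell\bar\gamma$ is the sum of $G(\pi)\,\pi$ over the tuples of total length $\ell$. The left $K$-spans of $\bar\lambda,\bar\lambda T,\dots,\bar\lambda T^j$ increase with $j$, and are constant once two consecutive ones agree. So every $\bar\lambda T^\ell$ is a left linear combination of those with exponent less than $N$. Multiplying by $\bar\gamma$ gives the claim. ∎

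For the polynomial bounds only, we use a result of Arvind, Chatterjee and Mukhopadhyay [1]: for a fixed number of tapes and rational weights, whether $G=0$ is decidable in deterministic polynomial time.

*Proof of Theorem 1.* Let $(\lambda,\mu,\gamma)$ compute $F$, and take $(\lambda',\nu,\gamma')$ from Lemma 6. For $\xi=(\theta,a,g,\sigma)\in\Delta$, put $s(\xi)=e(g,\sigma)$ if $a$ is the least letter of $g$, and $s(\xi)=1$ otherwise. The product of $s$ along the code of an execution $(D,\sigma,\alpha)$ is then $e(D,\sigma)$.

Define a multitape automaton of dimension at most $nc_d$ by

$$\bar\lambda=\lambda\otimes\lambda',\qquad\bar\gamma=\gamma\otimes\gamma',\qquad\rho(a,g)=\sum_{\xi=(\theta,a,g,\sigma)\in\Delta}s(\xi)\;\mu(\theta,a)\otimes\nu(\xi).$$

Expand $G(\pi)$ as a sum over words in $\Delta^*$. The second tensor factor retains exactly the codes, so

$$G(\pi)=\sum_{\substack{\text{executions }(D,\sigma,\alpha)\\ \pi(D)=\pi}}e(D,\sigma)\operatorname{wt}(w(D,\sigma),\alpha).$$

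If $\pi$ is not the tuple of tapes of a heap, this is $0$. Otherwise the heap $D$ is unique. By Lemma 5 we may add the schedules that are not tight, and then (3) and (4) give

$$G(\pi(D))=F(\langle D\rangle).\tag{5}$$

By Lemma 4, it follows that $G=0$ if and only if $F=0$.

Suppose that $F$ vanishes on all words shorter than $nc_d$. Every word in $\langle D\rangle$ has length equal to the total length of $\pi(D)$. So $G$ vanishes on all tuples shorter than $nc_d$. Lemma 7 gives $G=0$, and hence $F=0$.

For fixed $d$, the data $(\lambda',\nu,\gamma')$ are constants. The multitape automaton is then built in polynomial time, and [1] applies. ∎

**Theorem 2 (Decidability of Equivalence).** *Two actors, or two front machines, with $n$ states in total and $d$ messages are equivalent if and only if they agree on all mailboxes of length less than $(n+1)c_d$. Equivalence of actors is in coNEXPTIME. For fixed $d$, equivalence of actors and of front machines is decidable in polynomial time.*

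*Proof.* The first and last claims follow from Lemma 2 and Theorem 1. To refute equivalence of actors, guess a mailbox within the bound and run both actors. Each blocks or enters a cycle of action states within exponentially many steps. It remains to compare two finite or ultimately periodic words with descriptions of exponential size. ∎

## 6. Exact Mailbox Abstractions

**Definition 4 (Exactness).** Let $\approx$ be a congruence on $M^*$. The *abstract semantics* of an actor extends its open semantics with silent steps from $(q,w)$ to $(q,w')$ whenever $w\approx w'$. The abstraction $\approx$ is *exact* for the actor if the two semantics have the same traces.

The equations $ab=ba$, for all $a$ and $b$, generate the counter abstraction of [7] for a single mailbox. Every congruence of finite index is also generated by finitely many equations. To ask for exactness with respect to some actions only, replace the others by $\tau$.

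**Lemma 8.** *A congruence $\approx$ is exact for $A$ if and only if $[\![A]\!]$ is constant on its classes.*

*Proof.* Suppose that $\approx$ is exact and $w\approx w'$. For each finite prefix $o$ of $[\![A]\!](w')$, the sequence $wo$ is an abstract trace, so $o$ is a prefix of $[\![A]\!](w)$. By symmetry the two words are equal.

Conversely, suppose that $[\![A]\!]$ is constant on classes. By (2), so is every $[\![q]\!]$. The relation in the proof of Lemma 1 is then a weak bisimulation between the abstract and the open semantics, in which the new silent steps are matched by no step. ∎

Erlang guarantees the order of arrival only for messages from the same sender. If $M$ is partitioned by sender, call $A$ *race free* when $[\![A]\!](w)$ depends only on the subsequences of $w$ from each sender. By Lemma 8, this is exactness for the equations $ab=ba$ in which $a$ and $b$ have different senders.

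**Theorem 3 (Decidability of Exactness).** *Given an actor and finitely many equations between words of $M^*$, it is decidable whether the congruence they generate is exact. In particular, race freedom is decidable. Both problems are in coNEXPTIME, and in polynomial time for fixed $d$.*

*Proof.* By Lemma 8 we must check, for each equation $x=y$, that $[\![A]\!](uxv)=[\![A]\!](uyv)$ for all $u$ and $v$. We build a front machine $A_x$ over $M\cup\{\diamond\}$. It simulates $A$ as if the first $\diamond$ were replaced by $x$ and all later ones were erased.

The machine never removes a $\diamond$. Its state holds a state $q$ of $A$ and the part $x'$ of $x$ that has not yet been received. At a receive state, it substitutes $x'$ for $\diamond$ in the front and looks for the first letter in $S_q$. If there is none, it halts. If that letter comes from $x'$, it deletes it from $x'$. Otherwise it removes the head of that letter. In each case it selects the same message as $A$.

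The required identity holds exactly when $A_x$ and $A_y$ are equivalent. The word $x'$ is obtained from $x$ by deleting some initial occurrences of each letter, so it has at most $\prod_a(|x|_a+1)$ values. This number is at most exponential, and is polynomial for fixed $d$. Theorem 2 gives the polynomial bound for fixed $d$, and in general gives a counterexample $u,v$ of at most exponential length, which is checked by running $A$. ∎

**Example 3 (Stutter).** The receiver in the program `stutter` of [7] discards one message, raises an error if the next is $a$, and repeats. Its behaviour on $w\in\{a,b\}^*$ is $\mathit{error}^j$, where $j$ counts the $a$'s in even positions. It distinguishes $ab$ from $ba$, so the counter abstraction is not exact. The equations $aab=baa$ and $abb=bba$ exchange letters two positions apart, and they generate an exact abstraction.

**Finding an Abstraction.** For a state $q$, a word $v$ and a set $N\subseteq M$, define a function on $M^*$ and its *orbit* by

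$$f_{q,v}(z)=[\![q]\!](vz),\qquad\Omega(q,N)=\{f_{q,v}\mid v\in N^*\}.$$

The monoid $N^*$ acts on $\Omega(q,N)$ by $(f\cdot u)(z)=f(uz)$.

**Lemma 9 (Orbit Bound).** *For an actor with $n$ states, put $b_0=1$ and $b_{k+1}=(nb_k)^{nb_k}$. Every finite orbit has at most $b_{n(d+1)}$ elements.*

The proof is in Appendix B.

**Theorem 4 (Finite Abstraction and Elimination of Selective Receive).** *For an actor $A$, it is decidable (i) whether some congruence of finite index is exact for $A$, and (ii) whether $A$ is equivalent to a FIFO actor. The congruence, or the FIFO actor, can be computed when it exists.*

*Proof.* The function $f_{q,v}$ is the behaviour of a front machine that keeps the unreceived part of $v$ in its state and places it before the front. So equality of such functions is decidable by Theorem 2. We can therefore generate an orbit from $f_{q,\varepsilon}$, applying one letter at a time. We stop when it is closed or when it exceeds the bound of Lemma 9. This decides whether the orbit is finite, and if so computes it.

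(i) We claim that such a congruence exists exactly when $\Omega(q_0,M)$ is finite. If $\approx$ is exact, then $f_{q_0,v}$ depends only on the class of $v$, by Lemma 8. Conversely, if the orbit is finite, identify words that act on it in the same way. This congruence has finite index. It is exact because $[\![A]\!](w)=(f_{q_0,\varepsilon}\cdot w)(\varepsilon)$.

(ii) We claim that a FIFO equivalent exists exactly when $\Omega(p,M\setminus S_p)$ is finite for every receive state $p$.

Let $B$ be a FIFO equivalent, and take $u$ and $o$ for $p$ as in (2). For $v\in(M\setminus S_p)^*$ we have $[\![B]\!](uvz)=o\cdot f_{p,v}(z)$ and $[\![B]\!](uv)=o$. On $uv$, the actor $B$ either blocks in a state $r$ with an empty mailbox, or enters a silent cycle of action states. In the first case $f_{p,v}=[\![r]\!]$, and in the second $f_{p,v}$ is constantly $\varepsilon$. So the orbit is finite.

Conversely, suppose that all these orbits are finite. Build a FIFO actor with one receive state for each of their elements $f$, and choose a representation $f=f_{p,v}$ with $v\in(M\setminus S_p)^*$. To define its response to $a\in M$, run $A$ from $(p,va)$.

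- If $A$ emits $o$ and blocks at $(p',v')$, then $f(az)=o\cdot f_{p',v'}(z)$ and $f_{p',v'}\in\Omega(p',M\setminus S_{p'})$. Emit $o$ through a chain of action states and move to $f_{p',v'}$.
- If $A$ enters a cycle of action states, then $f(az)$ is one finite or ultimately periodic word for all $z$. Emit that word through a chain ending in a cycle.

Treat the initial configuration $(q_0,\varepsilon)$ in the same way. By induction on the length of the mailbox, the state $f$ has behaviour $f$, so the new actor is equivalent to $A$. ∎

**Translucent Letters.** A deterministic finite automaton with translucent letters [16] has a set of *translucent* letters for each state. It repeatedly deletes the first letter that is not translucent and follows the transition for that letter, rejecting if there is none. When only translucent letters remain, it accepts if its state is final.

**Corollary 1.** *Language equivalence and regularity are decidable for deterministic finite automata with translucent letters. Over a fixed alphabet, equivalence is decidable in polynomial time.*

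*Proof.* Turn an automaton with language $L$ into an actor with a new message $\dashv$. The set $S_q$ consists of $\dashv$ and the letters that are not translucent for $q$. On $\dashv$, the actor emits *accept* if $q$ is final, and then stops. On a letter without a transition it stops silently.

For $w$ without $\dashv$, the behaviour on $w{\dashv}z$ is *accept* if $w\in L$. All other behaviours are empty. So two automata are equivalent exactly when their actors are. The functions $f_{q_0,w}$, for $w$ without $\dashv$, correspond bijectively to the residuals of $L$, and the other elements of the orbit over all messages are among two constant functions. So $L$ is regular exactly when this orbit is finite. Apply Theorem 2 and the proof of Theorem 4. ∎

## 7. Limitations and Extensions

**Limitations.** The environment must be arbitrary. Restricting it to a regular set makes equivalence undecidable, by the standard reduction for two-tape automata [17]. Given an instance $(u_i,v_i)_i$ of Post's correspondence problem, use a plain and a primed copy of the alphabet. Allow only the non-empty concatenations of words $u_iv_i'$, followed by one end marker for each copy. An actor can receive from the two copies alternately and raise an error if they agree up to the markers. On the allowed mailboxes it agrees with the actor that does nothing exactly when the instance has no solution. In particular, our results do not decide safety of closed programs.

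We assume determinism and a finite message set. Matching on unboundedly many pids is not covered, and neither is nondeterminism introduced by an earlier data abstraction. The constant $c_d$ is large, and the bound behind Theorem 4 is non-elementary. We have no matching lower bounds and have not implemented the procedures.

**Extensions.** Theorem 2 holds for all front machines, which can also test whether a message is absent. It therefore decides equivalence for the repetitive deterministic automata with translucent letters of Mráz and Otto [14]. It also covers timeouts under a discrete clock, provided that computation takes no time. Record each tick as a message. A receive then considers only the messages before the first tick, and removes that tick if none of them matches.

## 8. Related Work

**Verification of Actors.** Later decidability results for asynchronous programs restore recursion and higher-order functions while keeping messages unordered [11, 12]. Stiévenart et al. [20] compare mailbox abstractions that retain different amounts of order. Christakis and Sagonas [6] detect message-passing errors in Erlang by static analysis. Fowler, Lindley and Wadler [9] eliminate selective receive by storing skipped messages in an unbounded list. Theorem 4 decides when finite control is enough.

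**Automata.** The closest earlier result is that of Harju and Karhumäki [10]. Their theorem for deterministic multitape automata is a special case of the decidability in Theorem 2, and their argument is the last step of our proof. Worrell [22] gave a randomised polynomial algorithm for a fixed number of tapes, and [1] gave a deterministic one.

Nagy and Otto [16] introduced translucent letters. For the deterministic model, Fazekas et al. [8] decide equivalence when the number of jumps over translucent letters is bounded, and treat regularity over two letters. For deterministic multitape automata, the analogue of regularity was decided by Carton, Choffrut and Grigorieff [5], with better bounds in [2]. Deciding regularity by bounding the size of a finite quotient goes back to Stearns [19].

**Techniques.** Heaps are due to Cartier and Foata [4] and to Viennot [21]. Lemma 4 adapts the straightening argument of the Poincaré–Birkhoff–Witt theorem. The algebraic fact in Lemma 5 is a case of the orthogonality of Lie elements to proper shuffles; see [18] for both. Our clocks are vector clocks [13], and comparing them with finite memory is close to the gossip construction of Mukund and Sohoni [15]. The new step is to combine these into identity (5), which turns comparisons between mailbox positions into a multitape computation.

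**Conclusion.** For a deterministic Erlang-style process with finite control and a finite message set, in an arbitrary environment, the effect of mailbox order can be determined exactly. One can decide whether two such processes are equivalent, whether a finitely presented abstraction adds traces, and whether some abstraction of finite index adds none. The exact complexity of these problems remains open, as does their extension to patterns over unboundedly many pids.

## A. Proof of Lemma 6

We use the theorem of Carlyle–Paz and Fliess [3, Chapter 2]: if the Hankel matrix $(f(uv))_{u,v}$ of a function $f\colon\Delta^*\to\mathbb Q$ has finite rank $r$, then $f$ has a linear representation of dimension $r$. We bound this rank for the characteristic function of $\Lambda$.

**Snapshots.** Fix an execution and a time $t$. The *window* is the set of blocks that contain a last occurrence or a head. It has at most $2d$ elements. By tightness, every block outside it is either *past*, with all its occurrences consumed, or *future*, with none consumed.

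Call a letter $a$ *settled* at a block $y$ if some edge $x\to y$ that ends at a consumed occurrence has $\kappa_a(x)=\kappa_a(y)$. The *snapshot* at time $t$ records the following, up to renaming of blocks:

1. for each letter, the block of its last occurrence, and either the block of its head or the fact that it has no head;
2. for each window block, its label and ordering (or the fact that it is $\bot$), the letters of its consumed occurrences, and its settled letters;
3. for each letter $a$, the total preorder that $\kappa_a$ induces on the window.

By Lemma 3, the snapshot does not depend on the choice of clock.

To count snapshots, name the window blocks by numbers from $1$ to $2d$. Item 1 has at most $(2d+1)^{2d}\le(4d)^{2d^2}$ values. A bracket without its commas is a string of fewer than $3d$ symbols from a set of $d+2$, so there are at most $(4d)^{3d}$ labels, counting $\bot$. Item 2 therefore has at most $\big((4d)^{3d}d^d4^d\big)^{2d}=(4d)^{8d^2}$ values. Item 3 has at most $(2d)^{2d^2}$ values. So there are at most $c_d$ snapshots.

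**Claim (Splicing).** *Let $uv$ and $u'v'$ be the codes of executions $X=(D,\sigma,\alpha)$ and $X'=(D',\sigma',\alpha')$ that have the same snapshot at times $t=|u|$ and $t'=|u'|$. Then $uv'$ is the code of an execution $X''$ with that snapshot at time $t$.*

*The diagram.* Identify the two windows. For each letter, the occurrences of $D''$ are those consumed in $X$ at time $t$, followed by those unconsumed in $X'$ at time $t'$, renumbered. Its blocks are:

- the past blocks of $X$;
- the future blocks of $X'$;
- for each window block, its consumed part in $X$ together with its unconsumed part in $X'$.

By item 2, a block of the third kind has the same letter set as its counterparts in $D$ and $D'$, and these have the same label and ordering. So every block inherits a label and an ordering, except $\bot$, which comes from $D$. The schedule of $X''$ consists of the first $t$ letters of $\alpha$, followed by the letters of $\alpha'$ after the first $t'$.

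The edges of $D''$ that end at occurrences consumed at time $t$ are exactly the corresponding edges of $D$. The edges that end at the other occurrences are exactly the corresponding edges of $D'$. For the edges that end at heads, this uses item 1.

*The clock.* Take clocks $\kappa$ for $D$ and $\kappa'$ for $D'$. By item 3, we can compose each $\kappa'_a$ with an increasing bijection of $\mathbb Q$ so that it agrees with $\kappa_a$ on the window. The result is still a clock for $D'$. Define $\kappa''$ by $\kappa$ on past and window blocks, and by $\kappa'$ on window and future blocks.

Condition (C1) holds because every edge comes from $D$ or $D'$. For (C2), let $a$ not be a letter of $y$.

- If $y$ is past, all its incoming edges from $D$ are retained, so one of them is a witness.
- If $y$ is future, the same holds for its incoming edges from $D'$.
- If $y$ is in the window and $a$ is settled at $y$, then $D$ has a witness that ends at a consumed occurrence. This edge is retained.
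- If $y$ is in the window and $a$ is not settled at $y$, then the witness in $D'$ ends at an unconsumed occurrence. This edge is retained.

So $\kappa''$ is a clock, and $D''$ is a heap by Lemma 3.

*Fronts and tightness.* Let $s\le t$. In both $X$ and $X''$, a head at time $s$ is either consumed by time $t$ or still a head at time $t$. By item 1, the same letters have heads at time $s$ in the two, and these heads lie in the same past or window blocks. The order of two heads is decided by the clock if their blocks differ, and by the ordering of their common block otherwise. So $X$ and $X''$ have the same front at time $s$. They also have the same open blocks, so every open block of $X''$ contains a head.

For $s\ge t$, compare $X''$ at time $s$ with $X'$ at time $s-t+t'$. Their heads and open blocks correspond, and involve only window and future blocks. Again the fronts agree and every open block contains a head.

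Hence $X''$ is an execution with code $uv'$. Its window data and clock comparisons at time $t$ are those of $X$. So are its settled letters, since the edges ending at consumed occurrences are unchanged. This proves the claim.

**The rank.** For a snapshot $S$, consider the pairs $(u,v)$ such that $uv$ is the code of an execution with snapshot $S$ at time $|u|$. By the claim, they form a product set $U_S\times V_S$. A code determines its execution, so these sets are disjoint for different $S$. Their union is the set of all pairs with $uv\in\Lambda$. The Hankel matrix is therefore a sum of at most $c_d$ matrices of rank one. ∎

## B. Proof of Lemma 9

Fix $N\subseteq M$, and write $\Omega(q)$ for $\Omega(q,N)$. Call a receive state $q$ *idle* if $S_q\cap N=\emptyset$. Define a graph $G_N$ on the states with the following edges:

- the rule of each action state;
- the rules $q\xrightarrow{?a}\delta(q,a)$ with $a\in S_q\cap N$, for each receive state that is not idle;
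- all rules of each idle state.

Consider an edge from $q$ to $q'$ with output $o$, where a receive has output $\varepsilon$. If $q$ is not idle, then

$$o\cdot\Omega(q')\subseteq\Omega(q).\tag{6}$$

Indeed, $f_{q,v}=o\cdot f_{q',v}$ for an action, and $f_{q,av}=f_{q',v}$ for a receive of $a\in N$. If $q$ is idle and the edge receives $a$, then $f_{q',v}(z)=f_{q,v}(az)$ for all $v\in N^*$. So $\Omega(q')$ is an image of $\Omega(q)$. In both cases $|\Omega(q')|\le|\Omega(q)|$.

The *height* of $(q,N)$ is $n|N|$ plus the number of states reachable from $q$ in $G_N$, including $q$. It lies between $1$ and $n(d+1)$. We prove by induction on $k$, for all $N$ at once, that a finite orbit of height at most $k$ has at most $b_k$ elements. The case $k=0$ is vacuous.

Let $\Omega(q)$ be finite and of height at most $k+1$, and let $C$ be the strongly connected component of $q$ in $G_N$. All states of $C$ have orbits of the same finite size. Hence (6) is an equality whenever it applies to an edge inside $C$. Call a state *lower* if it is reachable from $q$ and lies outside $C$. A lower state has a finite orbit and smaller height, so its orbit has at most $b_k$ elements.

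*Case 1: $C$ contains an idle state.* From any $r\in C$, follow a shortest path in $C$ to an idle state $p_r$. Applying the equality in (6) along it gives $\Omega(r)=o_r\cdot\Omega(p_r)$ for some $o_r\in O^*$. Since $f_{r,\varepsilon}\in\Omega(r)$, there is $u_r\in N^*$ such that

$$[\![r]\!](z)=o_r\cdot[\![p_r]\!](u_rz)\qquad\text{for all }z\in M^*.\tag{7}$$

For $v,v'\in N^*$, write $v\sim v'$ if they act in the same way on the orbit of every lower state. This is a congruence on $N^*$ of index at most $b_k^{\,nb_k}$. We show by induction on $|z|$ that

$$[\![p]\!](vz)=[\![p]\!](v'z)\qquad\text{for all idle }p\in C\text{ and all }v\sim v'.$$

If $z$ has no letter in $S_p$, both sides are empty. Otherwise let $a$ be its first such letter, and put $z'=z-a$ and $r=\delta(p,a)$. Since $p$ is idle, the two sides equal $[\![r]\!](vz')$ and $[\![r]\!](v'z')$.

If $r$ is lower, these are equal because $v$ and $v'$ act in the same way on $f_{r,\varepsilon}$. If $r\in C$, then by (7) they equal $o_r\cdot[\![p_r]\!](u_rvz')$ and $o_r\cdot[\![p_r]\!](u_rv'z')$. These agree by induction, since $u_rv\sim u_rv'$ and $|z'|<|z|$.

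Thus, for idle $p\in C$, we have $|\Omega(q)|=|\Omega(p)|\le b_k^{\,nb_k}\le b_{k+1}$.

*Case 2: $C$ contains a receive state $r$ but no idle state.* If a closed walk from $r$ has output $o$, then $\Omega(r)=o\cdot\Omega(r)$. Since $f_{r,\varepsilon}(\varepsilon)=\varepsilon$, we get $o=\varepsilon$. So every edge inside $C$ is silent.

An action state of $C$ has only one outgoing edge and must reach $r$. Hence that edge stays in $C$, and $C$ has no cycle of action states. For $v\in N^*$, the run from $(q,v)$ therefore leaves $C$ or blocks inside it after finitely many steps, all silent. By (1), $f_{q,v}$ belongs to $\Omega(p,N)$ for a lower state $p$, or to $\Omega(p,N\setminus S_p)$ for a receive state $p\in C$.

An orbit of the second kind is contained in $\Omega(p,N)$, so it is finite. It has smaller height because $N\setminus S_p$ is a proper subset of $N$. So $\Omega(q)$ is covered by at most $n$ orbits of size at most $b_k$, and $|\Omega(q)|\le nb_k\le b_{k+1}$.

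*Case 3: $C$ contains only action states.* If $C$ is a cycle, then $\Omega(q)$ is a singleton. Otherwise $C=\{q\}$ and $\Omega(q)=o\cdot\Omega(q')$ for a lower state $q'$. In both cases $|\Omega(q)|\le b_k\le b_{k+1}$. ∎
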